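\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}

\title{Polyhedra with Exact RLT Relaxations for All Quasiconcave Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxation of a quadratic program over a polytope by the reformulation-linearization technique (RLT) can be exact only if some vertex is optimal. Quasiconcave objective functions always meet this requirement. We determine the feasible regions on which the relaxation is exact for all of them: a $d$-dimensional polytope has this property if and only if it has at most $d+2$ vertices or at most $d+2$ facets. The characterization extends to unbounded polyhedra with a vertex, and it is unchanged if a semidefinite constraint is added to the relaxation. We also identify the combinatorial types of polytopes, and the individual simple polytopes, on which the RLT relaxation solves every concave quadratic program.
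\end{abstract}

\section{Introduction} \label{intro}

We consider the quadratic program
\[
\textrm{(QP)} \quad \ell^* = \inf \left\{q(x): x \in F\right\},
\]
with objective function and feasible region
\[
q(x) = \tfrac{1}{2} x^T Q x + c^T x, \qquad F = \left\{x \in \R^n: G^T x \leq g, \ H^T x = h \right\}.
\]
The matrix $Q$ is symmetric, and $F$ is assumed throughout to have at least one vertex. The reformulation-linearization technique (RLT)~\cite{SA,ST} replaces (QP) by the linear program
\[
\textrm{(RLT)} \quad \ell^*_R = \inf \left\{\tfrac{1}{2}\langle Q, X \rangle + c^T x : (x,X) \in \cF\right\},
\]
where
\[
\cF = \left\{(x,X) \in F \times \cS^n: H^T X = h x^T, \ G^T X G - G^T x g^T - g x^T G + g g^T \geq 0 \right\}.
\]
Adding the constraint $X - xx^T \succeq 0$ gives the SDP-RLT relaxation, with optimal value $\ell^*_{RS}$. We have $\ell^*_R \leq \ell^*_{RS} \leq \ell^*$, and a relaxation is called \emph{exact} if its value equals $\ell^*$.

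Qiu and \Yildirim~\cite[Proposition 5.1]{QY} showed that, if $\ell^*$ is finite, (RLT) can be exact only when a vertex of $F$ solves (QP). The classical condition that guarantees an optimal vertex is that $q$ be \emph{quasiconcave} on $F$, i.e., that every set $\{x \in F: q(x) \geq \gamma\}$ be convex. Concave functions have this property, and so do products of two nonnegative affine functions.

The same authors also applied RLT to the formulation of (QP) in terms of the vertices of $F$. Their formula for the resulting bound~\cite[Corollary 3.3]{QY} implies that it is exact for every concave objective function on every polytope. However, that formulation can be exponentially large, and its bound can be strictly better than $\ell^*_R$~\cite[Example 3.2]{QY}. These results suggest the following question: \emph{for which feasible regions is (RLT) itself exact for every quasiconcave objective function?}

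Although quasiconcavity depends on the shape of $F$, the answer is combinatorial. Our main result, Proposition~\ref{main}, states for polytopes that
\begin{quote}
\emph{(RLT) is exact for every quadratic function that is quasiconcave on a $d$-dimensional polytope $F$ if and only if $F$ has at most $d+2$ vertices or at most $d+2$ facets.}
\end{quote}
In more detail, we make the following contributions.

\begin{enumerate}
\item We prove exactness on both families. A polytope with $d+2$ vertices can have about $d^2/4$ facets, and our argument for this family needs no description of the vertices of $\cF$.

\item On every other polytope, we show that (RLT) is inexact for a quasiconcave function of the form $\alpha\beta - u^2$, where $\alpha$, $\beta$, and $u$ are affine.

\item We establish the characterization for unbounded polyhedra as well, and we show that the SDP-RLT relaxation leads to the same class of feasible regions.

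\item For concave objective functions, we show that the same condition characterizes the combinatorial types of polytopes on which (RLT) is always exact, as well as the simple polytopes with this property.
\end{enumerate}

Related work and notation are covered in Sections~\ref{lit} and~\ref{notation}. Section~\ref{Sec2} turns the question into an inclusion between two sets of quadratic forms. We prove sufficiency in Section~\ref{Sec3} and necessity in Section~\ref{Sec4}. Section~\ref{Sec5} contains the characterization and its consequences for concave programs, and Section~\ref{Sec6} states a question that remains open.

\subsection{Literature Review} \label{lit}

The RLT relaxation of general quadratic programs was developed in~\cite{ST}. The \emph{instances} with an exact relaxation are characterized in~\cite{QYbox} for box constraints and in~\cite{QY} for general polyhedra. These criteria are stated through the optimal solutions of (RLT) or its dual, and they leave open which feasible regions satisfy them for a whole class of objective functions.

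Results of the latter kind are available for particular regions. On a simplex, exactness for concave functions follows from~\cite[Corollary 3.3]{QY}. Selvi, den Hertog, and Wiesemann~\cite{SHW} show that the semidefinite constraint is redundant for a large class of objective functions over a simplex, with extensions that include products of two simplices. Anstreicher and Burer~\cite{AB} prove that the SDP-RLT relaxation is exact for all quadratic functions on the square and on simplices of dimension at most three.

The closest negative result known to us comes from Banach space theory. Arias, Figiel, Johnson, and Schechtman~\cite{AFJS} proved that the line and $\ell_\infty^2$ are the only nonzero real spaces on which every operator into a Hilbert space has $2$-summing norm equal to its norm. In our terms, this gives a concave function with an inexact SDP-RLT relaxation on each centrally symmetric polytope other than a point, a segment, or a parallelogram. We are not aware of an earlier classification without a symmetry assumption, or of an exactness result for polytopes with $d+2$ vertices in general dimension.

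We borrow several tools. The spectral description of quasiconcave quadratic functions is classical~\cite{Ferland,ADSZ}. Their homogenizations are the quadratic Lorentzian polynomials on cones studied in~\cite{BL,BD}. The constraints of (RLT) describe the symmetric part of a maximal tensor product of cones, and the minimal and maximal tensor products agree only if one factor is simplicial~\cite{ALPP}. Maps that factor through Lorentz cones, and a conic analogue of the property in~\cite{AFJS}, are studied in~\cite{LM,ALM}. From this literature we take the use of retracts and of the cone over a square. The example at the end of Section~\ref{Sec4} is the standard violation of the CHSH inequality~\cite{CHSH}, written as a quadratic form.

\subsection{Notation} \label{notation}

The space of real symmetric $n \times n$ matrices is $\cS^n$, with trace inner product $\langle \cdot,\cdot \rangle$. The symbol $\geq$ is entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean norm. We write $e$ for the all-ones vector and $e^i$ for the unit vectors. The space of linear forms on a vector space $E$ is $E^*$. A quadratic form $B$ and its symmetric bilinear form share the same letter, so $B(z) = B(z,z)$. The product of $a,b \in E^*$ is the quadratic form $ab$. Since additive constants do not affect exactness, we allow them in objective functions.

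\section{Preliminaries} \label{Sec2}

In this section, we express both exactness and quasiconcavity in terms of quadratic forms on a polyhedral cone.

\subsection{Quadratic Forms on Polyhedral Cones}

By a \emph{cone} $K$ we mean a nonzero pointed polyhedral cone. We write $E = \spn K$ and $D = \dim E$, and $K^* \subseteq E^*$ is the dual cone. A \emph{ray} of $K$ is a generator of an extreme ray, and a \emph{facet form} of $K$ is a ray of $K^*$. Both are identified up to positive scaling, and their numbers are denoted by $\nu(K)$ and $\mu(K)$, respectively. Two rays are \emph{adjacent} if they generate a two-dimensional face. Adjacency of facet forms refers to $K^*$. We use the following standard facts (see, e.g.,~\cite{Ziegler}).

\begin{enumerate}
\item[(F1)] Each face $A$ of $K$ is the zero set in $K$ of some element of $K^*$. The image of $K$ in $E/\spn A$ is pointed, and its dual consists of the elements of $K^*$ that vanish on $A$. Its extreme rays correspond to the faces of dimension $\dim A + 1$ that contain $A$. In particular, for each ray $v$, every element of $K$ is a real multiple of $v$ plus a nonnegative combination of the rays adjacent to $v$.

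\item[(F2)] If $a$ is a facet form, then $z \in \ker a$ belongs to $K$ if and only if $b(z) \geq 0$ for all $b$ adjacent to $a$. For each such $b$, the face $K \cap \ker a \cap \ker b$ spans $\ker a \cap \ker b$, and the elements of $K^*$ that vanish on it form $\cone\{a,b\}$.
\end{enumerate}

We define three sets of quadratic forms on $E$:
\begin{align*}
\cP(K) &= \cone\{ab: a,b \in K^*\},\\
\cL(K) &= \{\tau^2 - \|\phi\|^2: \tau \in E^*, \ \phi: E \to \R^k \textrm{ linear}, \ k \geq 1, \ \tau \geq \|\phi\| \textrm{ on } K\},\\
\cL_3(K) &= \{\alpha\beta - u^2: \alpha,\beta \in K^*, \ u \in E^*, \ \alpha\beta \geq u^2 \textrm{ at each ray of } K\}.
\end{align*}
The set $\cP(K)$ is generated by the products of facet forms, so it is closed. The inequality $\tau \geq \|\phi\|$ needs to be checked only at the rays, and it is understood whenever we write $B = \tau^2 - \|\phi\|^2 \in \cL(K)$. Taking $\tau = \frac12(\alpha+\beta)$ and $\phi = (\frac12(\alpha-\beta),u)$ shows that $\cL_3(K) \subseteq \cL(K)$. In particular, $ab \in \cL(K)$ for all $a,b \in K^*$.

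\begin{lemma} \label{signature}
Let $B$ be a quadratic form that is nonnegative on $K$ and has at most one positive eigenvalue. Then, either $B \in \cL(K)$, or $B = \tau^2$ for some $\tau \in E^*$ that takes both signs on $K$. Consequently, $\cL(K)$ is the closed set of all forms $B$ that have at most one positive eigenvalue and satisfy $B(v,w) \geq 0$ for all $v,w \in K$.
\end{lemma}
\begin{proof}
If $B$ has no positive eigenvalue, then $B = 0$. Otherwise, $B = \tau^2 - \sum_{i=1}^k \phi_i^2$ with $k \geq 0$ and linearly independent forms $\tau,\phi_1,\ldots,\phi_k$. If $\tau$ or $-\tau$ lies in $K^*$, then $B \in \cL(K)$. If not, then $K \cap \ker\tau$ spans $\ker\tau$. Each $\phi_i$ vanishes on this set, so linear independence forces $k = 0$.

In the latter case, $B(v,w) < 0$ for some $v,w \in K$. On the other hand, each element of $\cL(K)$ is nonnegative on $K \times K$ by the Cauchy--Schwarz inequality. This proves the second assertion.
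\end{proof}

We call a nonzero $B \in \cL(K)$ \emph{indecomposable} if $B = B_1 + B_2$ with $B_1,B_2 \in \cL(K)$ implies that $B_1$ and $B_2$ are multiples of $B$. A ray $v$ is \emph{null} if $B(v) = 0$.

\begin{lemma} \label{indec}
If $\cL(K) \not\subseteq \cP(K)$, then $\cL(K) \setminus \cP(K)$ contains an indecomposable form. The null rays of any such form span $E$.
\end{lemma}
\begin{proof}
Fix the scaling of the rays and let $z$ be their sum. For $B \in \cL(K)$, the number $B(z)$ is the sum of the nonnegative numbers $B(v,w)$ over all ordered pairs of rays. Hence, $B(z) > 0$ if $B \neq 0$, and $\{B \in \cL(K): B(z) = 1\}$ is compact by Lemma~\ref{signature}. The extreme points of its convex hull belong to $\cL(K)$ and are indecomposable. By Minkowski's theorem, every element of $\cL(K)$ is a sum of indecomposable forms, which gives the first assertion.

Let $B = \tau^2 - \|\phi\|^2 \in \cL(K)$ be indecomposable, and suppose that a nonzero $u \in E^*$ vanishes at all null rays. We have $\tau > \|\phi\|$ at the other rays, so
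\[
B \pm 2\epsilon\tau u = (\tau \pm \epsilon u)^2 - \|(\phi,\epsilon u)\|^2 \in \cL(K)
\]
for small $\epsilon > 0$. Thus, the nonzero form $\tau u$ is a multiple of $B$, and $B = \tau\beta$ for some $\beta \in E^*$. Since $\tau > 0$ in the interior of $K$, we obtain $\beta \in K^*$ and $B \in \cP(K)$.
\end{proof}

\subsection{Homogenization}

Let $d = \dim F$. The cone
\[
K_F = \{(t,x) \in \R \times \R^n: t \geq 0, \ G^T x \leq tg, \ H^T x = th\}
\]
is the closure of $\cone(\{1\} \times F)$ and has dimension $d+1$. The number $\nu(K_F)$ counts the vertices of $F$ together with the extreme rays of its recession cone. The number $\mu(K_F)$ counts the facets of $F$, plus one if the recession cone has dimension $d$. For $\gamma \in \R$, let $B_\gamma$ be the restriction to $E = \spn K_F$ of
\begin{equation} \label{hom}
\tfrac12 x^T Q x + t\, c^T x - \gamma t^2.
\end{equation}
Every quadratic form on $E$ arises in this way from some $(Q,c,\gamma)$. The next lemma is a form of linear programming duality for (RLT).

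\begin{lemma} \label{duality}
We have $\ell^*_R \geq \gamma$ if and only if $B_\gamma \in \cP(K_F)$.
\end{lemma}
\begin{proof}
Let $U = \{a \in \R^{n+1}: a^T z \geq 0 \textrm{ for all } z \in K_F\}$. It is generated by $(1,0)$, the vectors $(g_i,-G_i)$, and the vectors $\pm(h_j,-H_j)$, where $G_i$ and $H_j$ are the columns of $G$ and $H$. It spans $\R^{n+1}$ because $K_F$ is pointed. Therefore,
\begin{equation} \label{Yform}
(x,X) \in \cF \iff a^T Y b \geq 0 \textrm{ for all } a,b \in U, \quad \textrm{where } Y = \begin{bmatrix} 1 & x^T \\ x & X \end{bmatrix}.
\end{equation}
By duality, $\ell^*_R \geq \gamma$ if and only if \eqref{hom} is a sum of products $(a^Tz)(b^Tz)$ with $a,b \in U$ and $z = (t,x)$. Here, we used that $t^2$ is such a product.

It remains to see that this condition depends only on the restriction to $E$. Two forms that agree on $E$ differ by a sum of terms $(a^Tz)(b^Tz)$ with $a \in E^\perp$. Each of these is a sum of products of the required kind, since $\pm a \in U$ and $b \in U - U$.
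\end{proof}

The following lemma restates the classical description of quasiconcave quadratic functions~\cite{Ferland,ADSZ}. We include a proof for completeness.

\begin{lemma} \label{quasi}
If $q$ is quasiconcave on $F$ and $\ell^*$ is finite, then $B_{\ell^*} \in \cL(K_F)$. Conversely, if $B_\gamma \in \cL(K_F)$, then $q$ is quasiconcave on $F$ and $\ell^* \geq \gamma$.
\end{lemma}
\begin{proof}
If $B_\gamma = \tau^2 - \|\phi\|^2 \in \cL(K_F)$, then $q \geq \gamma$ on $F$. For $\delta \geq 0$, the condition $q(x) \geq \gamma + \delta$ is equivalent on $F$ to the convex condition $\tau(1,x) \geq (\|\phi(1,x)\|^2 + \delta)^{1/2}$. This proves the second assertion.

For the first, we use coordinates on the affine hull of $F$ and assume that $d = n$. We claim that $B_{\ell^*}$ has at most one positive eigenvalue. This is clear if $Q \preceq 0$, so let $y^TQy > 0$ for some $y$. At each interior point $x$ of $F$, quasiconcavity gives
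\begin{equation} \label{second}
z^T(Qx+c) = 0 \ \Longrightarrow \ z^TQz \leq 0,
\end{equation}
since $q$ cannot have a strict local minimum at $x$ along a line. Hence, $Q$ has exactly one positive eigenvalue. If $Qy' = 0$ and $c^Ty' \neq 0$, then some $z = y + \theta y'$ violates \eqref{second}. Thus, $c = -Qx^0$ for some $x^0$. If $w = x - x^0$ satisfies $w^TQw < 0$, then $z = y - (y^TQw/w^TQw)\,w$ violates \eqref{second}. It follows that $\ell^* \geq q(x^0)$, and the claim follows from
\[
B_{\ell^*}(t,x) = \tfrac12 (x - tx^0)^TQ(x - tx^0) - (\ell^* - q(x^0))\,t^2.
\]
Finally, $B_{\ell^*} \geq 0$ on $K_F$, and the square of an affine function that changes sign on $F$ is not quasiconcave on $F$. Lemma~\ref{signature} yields $B_{\ell^*} \in \cL(K_F)$.
\end{proof}

By Lemmas~\ref{duality} and~\ref{quasi}, our task is to find the cones with $\cL(K) \subseteq \cP(K)$.

\section{Feasible Regions with Exact RLT Relaxations} \label{Sec3}

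In this section, we prove the inclusion for cones with at most $D+1$ facets or at most $D+1$ rays. We first remove one-dimensional direct summands.

\begin{lemma} \label{pyramid}
Let $K = K_0 + \cone\{v\}$, where $v \notin \spn K_0$. If $\cL(K_0) \subseteq \cP(K_0)$, then $\cL(K) \subseteq \cP(K)$. In particular, the inclusion holds for simplicial cones.
\end{lemma}
\begin{proof}
Let $B \in \cL(K)$. For $z \in \spn K_0$, we have $B(z + \lambda v) = B(z) + \lambda B(v,2z + \lambda v)$. The first term is given by an element of $\cP(K_0)$, and both factors of the second term are nonnegative on $K$. The last assertion follows by induction from the trivial case $D = 1$.
\end{proof}

\subsection{Few Facets}

\begin{proposition} \label{fewfacets}
If $\mu(K) \leq D+1$, then $\cL(K) \subseteq \cP(K)$.
\end{proposition}
\begin{proof}
If $\mu(K) = D$, then $K$ is simplicial. Otherwise, the facet forms identify $K$ with a hyperplane section of $\R^{D+1}_+$. By Lemma~\ref{pyramid}, we may discard the coordinates that do not appear in the equation of the hyperplane. After scaling,
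\[
K = \Big\{z \geq 0: \sum_{i \in I} z_i = \sum_{j \in J} z_j\Big\},
\]
where $I$ and $J$ are nonempty and partition the coordinates. The rays are $e^i + e^j$ with $i \in I$ and $j \in J$.

Suppose that the inclusion fails, and let $B = \tau^2 - \|\phi\|^2$ be as in Lemma~\ref{indec}. Multiplying the equation by $z_k$ expresses $z_k^2$ through mixed products, so $B = \sum_{k<l} \beta_{kl} z_k z_l$ on $E$. Since $B \notin \cP(K)$, some $\beta_{kl}$ is negative. If $k$ and $l$ lie in different parts, then $\beta_{kl} = B(e^k + e^l) \geq 0$. We may therefore assume that $k,l \in I$, in which case $B(e^k - e^l) = -\beta_{kl} > 0$.

After exchanging $k$ and $l$ if necessary, $\tau > \|\phi\|$ at $e^k - e^l$. By the triangle inequality, the same strict inequality holds at $e^k + e^j = (e^k - e^l) + (e^l + e^j)$ for each $j \in J$. Hence, every null ray satisfies $z_k = 0$, which contradicts Lemma~\ref{indec}.
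\end{proof}

\subsection{Few Vertices}

The second family requires a different argument. We split a product off a form in $\cL(K)$ by replacing a linear form with its absolute value at the rays.

\begin{lemma} \label{fold}
Let $B = \tau^2 - \|\phi\|^2 \in \cL(K)$ and $u = \omega^T\phi - \theta\tau$, where $\|\omega\| = 1$ and $|\theta| < 1$. Suppose that some $a \in E^*$ satisfies $a(v) = \max\{u(v),0\}$ at every ray $v$, and let $b = a - u$. Then, $a,b \in K^*$ and
\[
B - \frac{4}{1-\theta^2}\,ab \in \cL(K).
\]
\end{lemma}
\begin{proof}
At each ray, $a$ and $b$ are nonnegative and $ab = 0$. Let $\phi_1 = \omega^T\phi$ and $\phi_2 = \phi - \phi_1\omega$. The identities $(1-\theta^2)(\tau^2 - \phi_1^2) = (\tau - \theta\phi_1)^2 - u^2$ and $u^2 + 4ab = (a+b)^2$ give
\[
B - \frac{4ab}{1-\theta^2} = \frac{(\tau - \theta\phi_1)^2}{1-\theta^2} - \frac{(a+b)^2}{1-\theta^2} - \|\phi_2\|^2.
\]
This form agrees with $B$ at the rays, so it is nonnegative there. Since $\tau - \theta\phi_1 \in K^*$, it belongs to $\cL(K)$.
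\end{proof}

If $K$ has $D+1$ rays, the existence of $a$ amounts to a single equation. We show that either this equation has a suitable solution, or $B$ factors through a simplicial cone.

\begin{proposition} \label{fewrays}
If $\nu(K) \leq D+1$, then $\cL(K) \subseteq \cP(K)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{pyramid}, we may assume that $\nu(K) = D+1$ and that every ray appears in the unique linear dependence among the rays. After scaling, this dependence reads
\begin{equation} \label{radon}
\sum_{i \in I} v^i = \sum_{j \in J} w^j.
\end{equation}
Values prescribed at the rays extend to a linear form if and only if they respect \eqref{radon}.

Suppose that the inclusion fails, and let $B = \tau^2 - \|\phi\|^2$ be as in Lemma~\ref{indec}. At most one ray is not null. For each ray $v$ with $\tau(v) > 0$, let $\bar v = \phi(v)/\tau(v)$. These points lie in the unit ball. Let $P$ be their convex hull. If $P = \{y\}$, then $\phi = \tau y$ and $B = (1 - \|y\|^2)\tau^2 \in \cP(K)$. Hence, $\dim P \geq 1$.

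For a unit vector $\omega$ parallel to the affine hull of $P$ and a point $y$ in the relative interior of $P$, define
\[
u = \omega^T(\phi - \tau y), \qquad f(\omega,y) = \sum_{i \in I} \max\{u(v^i),0\} - \sum_{j \in J} \max\{u(w^j),0\}.
\]
Note that $\|y\| < 1$ and that $u$ takes both signs at the rays. If $f(\omega,y) = 0$, then Lemma~\ref{fold} applies with $\theta = \omega^Ty$, and both $a$ and $b$ are nonzero. Since $B$ is indecomposable, it is then a positive multiple of $ab \in \cP(K)$, a contradiction.

Thus, $f$ has no zero. It is continuous, and $f(-\omega,y) = f(\omega,y)$ by \eqref{radon}. Its domain is connected if $\dim P \geq 2$, and otherwise consists of two components exchanged by $\omega \mapsto -\omega$. Therefore, $f$ has a constant sign. By exchanging the two sides of \eqref{radon}, we may assume that $f > 0$.

For a point $s \in P$, let $M_I(s)$ be the sum of $\tau(v^i)$ over all $i$ with $\tau(v^i) > 0$ and $\bar v^i = s$, and define $M_J(s)$ similarly. If $w^j$ is null and $\tau(w^j) > 0$, then $s = \bar w^j$ lies on the unit sphere and is a vertex of $P$. We can choose $(\omega,y)$ such that $\omega^T(s - y) > 0$ and $\omega^T(\bar v - y) < 0$ whenever $\bar v \neq s$. Then, $f(\omega,y) = \omega^T(s-y)\,(M_I(s) - M_J(s))$, so
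\begin{equation} \label{mass}
M_I(\bar w^j) > M_J(\bar w^j).
\end{equation}

Choose $j_0 \in J$ such that $w^j$ is null for all $j \neq j_0$. For $i \in I$ and $j \neq j_0$, let
\[
T_{ij} = \begin{cases} \tau(w^j)/M_I(\bar w^j), & \textrm{if } \tau(v^i) > 0, \ \tau(w^j) > 0, \textrm{ and } \bar v^i = \bar w^j, \\ 0, & \textrm{otherwise,} \end{cases}
\]
and let $T_{ij_0} = 1 - \sum_{j \neq j_0} T_{ij}$. By \eqref{mass}, $T \geq 0$. Writing $\Phi = (\tau,\phi)$, we have
\[
\Phi(w^j) = \sum_{i \in I} T_{ij}\,\Phi(v^i).
\]
For $j \neq j_0$, this follows from the definition of $T$, and for $j = j_0$ it then follows from \eqref{radon}.

Since each row of $T$ sums to one, there exists $a_i \in K^*$ with $a_i(v^i) = 1$, $a_i(v^k) = 0$ for $k \neq i$, and $a_i(w^j) = T_{ij}$. The maps $\Phi$ and $\sum_i \Phi(v^i)\,a_i$ agree at every ray, and hence everywhere. We conclude that
\[
B = \sum_{i \in I}\sum_{k \in I} B(v^i,v^k)\,a_ia_k \in \cP(K),
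\]
a contradiction.
\end{proof}

\begin{example} \label{freesum}
For $k,l \geq 2$, let
\[
F = \{(y,z) \in \R^k \times \R^l: e^Ty = 0, \ e^Tz = 0, \ y_i + z_j \leq 1 \textrm{ for all } i,j\}.
\]
This polytope has dimension $k+l-2$ and $kl$ facets. Its vertices are the $k+l$ points $(e - ke^i,0)$ and $(0,e - le^j)$, so Proposition~\ref{fewrays} applies to $K_F$. For $k=l=3$, it is affinely equivalent to the polytope of $3 \times 3$ doubly stochastic matrices. For $k=l=2$, it is a square. Already in that case, $\cF$ has vertices that do not arise from one or two vertices of $F$~\cite[Example 3.1]{QY}.
\end{example}

\section{Feasible Regions with Inexact RLT Relaxations} \label{Sec4}

In this section, we prove the converse under a weaker hypothesis. We say that $K$ has \emph{property (P)} if $\cL_3(K) \subseteq \cP(K)$.

Let $\Gamma(K)$ be the bipartite graph in which a ray $v$ is \emph{joined} to a facet form $a$ if $a(v) > 0$. Passing to $K^*$ exchanges the two sides of this graph. We first show that (P) excludes cycles of length four in $\Gamma(K)$. We then describe the cones without such cycles and determine which of them have property (P).

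\subsection{A Forbidden Configuration}

Our first lemma restricts the factors that are needed on a face.

\begin{lemma} \label{twofaces}
Suppose that $K$ has property (P). Let $A \neq \{0\}$ and $N$ be faces of $K$ with $\spn A \cap \spn N = \{0\}$, and let $\alpha \in K^*$ vanish on $N$. Let $B = \alpha\beta - u^2$ be a form on $\spn A$ that is nonnegative at the rays of $A$, where $\beta \in A^*$ and $u$ is linear. Then, $B$ is a sum of products $ab$ on $\spn A$, where $a \in K^*$ vanishes on $N$ and $b \in A^*$. In particular, every nonzero face of $K$ has property (P).
\end{lemma}
\begin{proof}
Extend $\beta$ and $u$ linearly to $E$ so that $u$ vanishes on $N$. Let $\alpha_0,\beta_0 \in K^*$ have zero sets $N$ and $A$ in $K$, respectively. For $\epsilon > 0$, consider
\[
B' = (\alpha + \epsilon\alpha_0)(\beta + M\beta_0) - u^2.
\]
This form vanishes on $N$ and is nonnegative at the rays of $A$. For large $M$, it is nonnegative at all other rays, and $\beta + M\beta_0 \in K^*$. By (P), $B'$ is a sum of products of elements of $K^*$. Each product vanishes at a relative interior point of $N$, so one of its factors vanishes on $N$. We now restrict to $\spn A$ and let $\epsilon \to 0$. The products in the statement generate a polyhedral, and hence closed, set of forms, so the first assertion follows.

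For the second, take $N = \{0\}$. Every element of $A^*$ extends to an element of $K^*$, by adding a large multiple of $\beta_0$ to any linear extension.
\end{proof}

\begin{lemma} \label{adjacent}
If $K$ has property (P), then there are no adjacent rays $v,w$ and adjacent facet forms $a,b$ such that $a(v)$, $a(w)$, $b(v)$, and $b(w)$ are all positive.
\end{lemma}
\begin{proof}
Suppose otherwise, and let $R = K \cap \ker a \cap \ker b$.

\emph{Step 1: The case $a(v)b(w) \neq a(w)b(v)$.}
The spans of $A = \cone\{v,w\}$ and $R$ meet only at the origin. Define $u$ on $\spn A$ by $u(v) = 0$ and $u(w) = 1$, and let $B = au/a(w) - u^2$. Then, $B(v) = B(w) = 0$ and $B(v+w) = a(v)/a(w) > 0$. By Lemma~\ref{twofaces} with $N = R$ and by (F2), $B = a\beta_1 + b\beta_2$ with $\beta_1,\beta_2 \in A^*$. Evaluating at $v$ and $w$ gives $\beta_1 = \beta_2 = 0$, a contradiction.

Step 1 applies to every cone with property (P). It implies that each three-dimensional face of $K$ has at most four rays. Indeed, if $r^1,\ldots,r^5$ were distinct consecutive rays of such a face, we could apply Step 1 to that face, with the rays $r^4,r^5$ and the two facet forms that vanish at $r^2$.

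\emph{Step 2: Reduction of the remaining case to three dimensions.}
After scaling, we have $a(v) = a(w) = b(v) = b(w) = 1$. Thus, $v - w$ is a nonzero element of $\spn R$. Since $R$ is pointed, it has a facet $N$ with $v - w \notin \spn N$. By (F1), the three-dimensional faces that contain $v$ and $w$ span $E$. Let $A$ be one of them on which $a - b$ does not vanish identically. Then,
\[
\spn A \cap \ker a \cap \ker b = \spn\{v-w\}.
\]
Since $\dim N = D-3$, it follows that $E = \spn A \oplus \spn N$.

Let $\hat A \supseteq A$ be the projection of $K$ onto $\spn A$ along $\spn N$. By (F1), $\hat A$ is pointed, and $\hat A^*$ consists of the restrictions of the elements of $K^*$ that vanish on $N$. The image of $R$ is a nonzero face of $\hat A$ contained in $\spn\{v-w\}$. After exchanging $v$ and $w$ if necessary, $v - w$ is therefore a ray of $\hat A$.

Moreover, $v$ lies in the interior of $\hat A$. To see this, suppose that $\gamma \in K^*$ vanishes on $N$ and at $v = (v-w) + w$. Then, it vanishes at $v - w$ and at $w$. Hence, it vanishes on $R$ and belongs to $\cone\{a,b\}$, and $\gamma(w) = 0$ gives $\gamma = 0$.

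Let $w'$ be the other ray of $A$ adjacent to $v$. Let $\lambda_1$ and $\lambda_2$ be the coordinates of $w$ and $w'$ in the basis $v,w,w'$. They are the two facet forms of $A$ that vanish at $v$. By pointedness, each $z \in \hat A$ with $\lambda_1(z) < 0$ and $\lambda_2(z) < 0$ can be scaled so that
\begin{equation} \label{zform}
z = v - \xi w - \eta w', \qquad \xi,\eta > 0.
\end{equation}
We claim that, for each such $z$,
\begin{equation} \label{claim}
\gamma \in \hat A^*, \quad \gamma(z) = \gamma(w') = 0 \ \Longrightarrow \ \gamma = 0.
\end{equation}
Indeed, $\gamma$ vanishes at $v - \xi w = z + \eta w' \in \hat A$. Applying $a$ to this point gives $\xi \leq 1$. The case $\xi = 1$ is impossible, since $v-w$ is a ray of $\hat A$ that is not a multiple of $w'$. Hence, $v - \xi w = (1-\xi)v + \xi(v-w)$ is an interior point of $\hat A$, which proves \eqref{claim}.

\emph{Step 3: Construction of a form on $A$.}
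Let $r$ be the fourth ray of $A$ if there is one, and let $r = w + w'$ otherwise. In both cases, $\lambda_1(r) > 0$ and $\lambda_2(r) > 0$. Let $z^0 = v - \theta r$, where $\theta > 0$ is maximal subject to $z^0 \in \hat A$. Choose a nonzero $\alpha_0 \in \hat A^*$ with $\alpha_0(z^0) = 0$. Then, $\alpha_0(r) = \alpha_0(v)/\theta > 0$, and $\alpha_0(w') > 0$ by \eqref{claim}. We define $z$ and $\alpha$ as follows.
\begin{enumerate}
\item[(a)] If $\alpha_0(w) > 0$, let $z = z^0$ and $\alpha = \alpha_0$.
\item[(b)] If $\alpha_0(w) = 0$, let $z = z^0 - \theta' w$, where $\theta' \geq 0$ is maximal subject to $z \in \hat A$. Some facet form $\alpha_1$ of $\hat A$ satisfies $\alpha_1(z) = 0$ and $\alpha_1(w) > 0$. Let $\alpha = \alpha_0 + \epsilon\alpha_1$ with $\epsilon > 0$.
\end{enumerate}
In both cases, $\alpha \in \hat A^*$ vanishes at $z$ and is positive at $v$, $w$, and $w'$. Scale $z$ as in \eqref{zform} and let
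\[
u = \eta\lambda_1 - \xi\lambda_2, \qquad \beta = \frac{\eta^2}{\alpha(w)}\lambda_1 + \frac{\xi^2}{\alpha(w')}\lambda_2, \qquad B = \alpha\beta - u^2.
\]
Then, $\beta \in A^*$, and $B$ vanishes at $v$, $w$, $w'$, and $z$. In case (a), $u(v) = u(z) = 0$ implies $u(r) = 0$, so $B(r) \geq 0$. In case (b), $\alpha(r)\beta(r) \to \infty$ as $\epsilon \to 0$ while $u$ is fixed, so $B(r) \geq 0$ for small $\epsilon$.

\emph{Step 4: The contradiction.}
By Lemma~\ref{twofaces}, $B$ is a sum of products of a nonzero element of $\hat A^*$ and an element of $A^*$. Since $B(v) = 0$ and $v$ is interior to $\hat A$, each of the second factors vanishes at $v$. Therefore,
\[
B = \gamma_1\lambda_1 + \gamma_2\lambda_2, \qquad \gamma_1,\gamma_2 \in \hat A^*.
\]
From $B(w') = 0$, we obtain $\gamma_2(w') = 0$. From $B(z) = 0$ and \eqref{zform}, we obtain $\gamma_2(z) = 0$. By \eqref{claim}, $\gamma_2 = 0$, so $B(v + w') = 0$. However, the definition of $B$ gives $B(v+w') = \xi^2\alpha(v)/\alpha(w') > 0$.
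\end{proof}

We next remove the adjacency assumptions.

\begin{lemma} \label{nocycle}
If $K$ has property (P), then $\Gamma(K)$ has no cycle of length four.
\end{lemma}
\begin{proof}
We claim that any two distinct rays $v$ and $w$ joined to a common facet form $a$ are adjacent. Scale all rays joined to $a$ so that $a$ equals one at them, and let $w^1,\ldots,w^k$ be those adjacent to $v$. By (F1),
\[
w = (1-\Theta)v + \sum_{i=1}^k \theta_i w^i + z, \qquad \theta_i \geq 0, \quad \Theta = \sum_{i=1}^k \theta_i,
\]
where $z \in \ker a$ is a nonnegative combination of the other rays adjacent to $v$. If $\Theta \leq 1$, the claim follows because $w$ is a ray.

If $\Theta > 1$, let $\hat w = \sum_i \theta_i w^i/\Theta$, so that
\[
w - \hat w = (\Theta - 1)(\hat w - v) + z \in \ker a.
\]
Let $b$ be adjacent to $a$. If $b(v) = 0$, this identity gives $b(w - \hat w) \geq 0$. If $b(v) > 0$, then $b(\hat w) = 0$ by Lemma~\ref{adjacent}, and again $b(w - \hat w) \geq 0$. By (F2), $w - \hat w \in K$. Since $w$ is a ray, it equals some $w^i$, which proves the claim.

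This argument used only the conclusion of Lemma~\ref{adjacent}, which is symmetric in $K$ and $K^*$. Hence, any two facet forms joined to a common ray are adjacent as well. A cycle of length four would therefore contradict Lemma~\ref{adjacent}.
\end{proof}

\subsection{Cones without Cycles of Length Four}

Let $K_1,\ldots,K_s$ be generated by the rays in the components of $\Gamma(K)$. Each facet form vanishes on all but one of these cones, and the facet forms span $E^*$. Hence, the subspaces $\spn K_i$ are independent, so
\begin{equation} \label{directsum}
K = K_1 \oplus \cdots \oplus K_s,
\end{equation}
and the components are the graphs $\Gamma(K_i)$.

\begin{lemma} \label{structure}
Suppose that $\Gamma(K)$ has no cycle of length four. Then, in each component, all rays have degree at most two or all facet forms have degree at most two.
\end{lemma}
\begin{proof}
We use induction on $D$. By \eqref{directsum}, we may assume that $\Gamma(K)$ is connected and $D \geq 2$. For $z \in K$, let $S(z)$ be the set of facet forms that are positive at $z$. By hypothesis, $|S(v) \cap S(w)| \leq 1$ for distinct rays $v$ and $w$.

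If $S(v) = \{a\}$ and another ray $w$ were joined to $a$, then $w - \epsilon v \in K$ for small $\epsilon > 0$, which is impossible. Thus, a ray of degree one forms a component together with its facet form. By connectivity and duality, all degrees are at least two.

Given a ray $v$, choose for each $a \in S(v)$ any ray $w_a \neq v$ joined to $a$, scaled so that $a(w_a) = a(v)$. Since $S(w_a) \cap S(v) = \{a\}$, we obtain
\begin{equation} \label{transversal}
z = \sum_{a \in S(v)} w_a - v \in K, \qquad S(z) = \Big(\bigcup_{a \in S(v)} S(w_a)\Big) \setminus S(v) \neq \emptyset.
\end{equation}

\emph{Case 1: Some ray has degree two.}
Let $S(v) = \{a,b\}$, and let $w \neq v$ and $w' \neq v$ be any rays joined to $a$ and $b$, respectively. Write the corresponding $z$ in \eqref{transversal} as a positive combination of distinct rays $r$. The sets $S(r)$ cover $S(z)$. Each has at least two elements, and each meets $S(w)$ and $S(w')$ at most once. Thus, $S(r)$ consists of one element of $S(w) \setminus S(w')$ and one element of $S(w') \setminus S(w)$. In particular,
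\begin{equation} \label{disjoint}
S(w) \cap S(w') = \emptyset.
\end{equation}
The sets $S(r)$ are also pairwise disjoint. Otherwise, by symmetry, $S(r) = \{a',b'\}$ and $S(r') = \{a',b''\}$ with $r \neq r'$ and $b',b'' \in S(w')$. This contradicts \eqref{disjoint} for the triple $(r,r',w')$ in place of $(v,w,w')$. Regarding a ray of degree two as a pair of facet forms, we have proved:
\begin{enumerate}
\item[(M)] For all $v,w,w'$ as above, there is a perfect matching between $S(w)$ and $S(w')$ by rays of degree two. In particular, $w$ and $w'$ have the same degree.
\end{enumerate}
By (M) and connectivity, every facet form is joined to a ray of degree two.

Suppose that some $a$ is joined to two such rays, and take them as $v$ and $w$. By (M), all rays joined to $b$ have degree two. Applying (M) again, the same holds for all rays joined to $a$, so any of them can serve as $v$. Hence, each facet form at distance two from $a$ is also joined to two rays of degree two. By connectivity, all rays have degree two.

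Otherwise, each facet form is joined to exactly one ray of degree two. Fix a facet form $b$, that ray $v$, and a ray $w$ as above. By (M), the set $S(w')$ is the same for all rays $w' \neq v$ joined to $b$. There is thus only one such $w'$, and every facet form has degree two.

\emph{Case 2: Some facet form has degree two.} Apply Case 1 to $K^*$.

\emph{Case 3: All degrees are at least three.}
Any two rays $v$ and $w$ are adjacent, since a third ray $r$ in the smallest face containing them would satisfy $S(r) \subseteq S(v) \cup S(w)$ and have degree at most two. Fix $v$. By (F1), the graph of the image of $K$ in $E/\spn\{v\}$ is obtained from $\Gamma(K)$ by deleting $v$ and $S(v)$. Each remaining facet form keeps its degree. So does any ray that occurs in a decomposition of the vector $z$ in \eqref{transversal}. The component of this ray contradicts the induction hypothesis.
\end{proof}

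\subsection{A Necessary Condition}

\begin{proposition} \label{necessary}
If $K$ has property (P), then $\min\{\nu(K),\mu(K)\} \leq D+1$.
\end{proposition}
\begin{proof}
Consider a summand $K_i$ in \eqref{directsum} of dimension $D_i \geq 2$. It is not simplicial, because its graph is connected. Suppose that all of its facet forms have degree at most two. Applying these forms to a linear dependence among the rays and using connectivity, we see that one coefficient determines all the others. Hence, $\nu(K_i) = D_i + 1$. By Lemmas~\ref{nocycle} and~\ref{structure} and duality, each summand with $D_i \geq 2$ satisfies $\nu(K_i) = D_i+1$ or $\mu(K_i) = D_i+1$. It remains to show that there is at most one such summand.

Let $C = \{(s,y) \in \R \times \R^2: |y_1| \leq s, \ |y_2| \leq s\}$, with its rays numbered so that $r^1 + r^2 = r^3 + r^4$. We claim that, if $D_i \geq 2$, then $C$ is a \emph{retract} of $K_i$, i.e., there are linear maps with $\iota(C) \subseteq K_i$, $\pi(K_i) \subseteq C$, and $\pi \circ \iota = \mathrm{id}$.

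If $\nu(K_i) = D_i+1$, write the dependence among the rays as in \eqref{radon}. Each side has at least two terms. Split the rays on the left into nonempty sets $V_1,V_2$ and those on the right into nonempty sets $V_3,V_4$. Let $\iota(r^k) = \sum_{v \in V_k} v$ and $\pi(v) = r^k/|V_k|$ for $v \in V_k$, with $\pi = 0$ at any other ray. Both maps respect the dependences, and $\pi \circ \iota = \mathrm{id}$. If $\mu(K_i) = D_i+1$, apply this construction to $K_i^*$, take adjoints, and use that $C^*$ is isomorphic to $C$.

If two summands have dimension at least two, then $C \oplus C$ is a retract of $K$. Property (P) passes to retracts, since we can decompose $B \circ \pi$ and compose the result with $\iota$. On $C \oplus C$, with coordinates $(s,y,s',y')$, consider
\[
B = 2(s+s')^2 - \|y + Wy'\|^2, \qquad W = \frac{1}{\sqrt2}\begin{bmatrix} 1 & 1 \\ 1 & -1 \end{bmatrix}.
\]
Since $W$ is orthogonal, $\|y + Wy'\| \leq \sqrt2\,(s+s')$ on this cone. Hence, $B \in \cL_3(C \oplus C)$, with $\alpha,\beta = \sqrt2\,(s+s') \pm (y + Wy')_1$ and $u = (y + Wy')_2$.

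The facet forms are $s \pm y_i$ and $s' \pm y'_j$. In any nonnegative combination of their products, the coefficient of $ss'$ is at least the sum of the absolute values of the coefficients of the four monomials $y_iy'_j$. For $B$, these two numbers are $4$ and $4\sqrt2$. Therefore, $C \oplus C$ does not have property (P), which completes the proof.
\end{proof}

\section{The Characterization and Its Implications} \label{Sec5}

In this section, we return to (QP). We first combine the previous results and then specialize to concave objective functions.

\subsection{Quasiconcave Quadratic Programs}

\begin{proposition} \label{main}
Let $F$ be a $d$-dimensional polyhedron with at least one vertex. The following are equivalent:
\begin{enumerate}
\item[(i)] $\ell^*_R = \ell^*$ for every quadratic function $q$ that is quasiconcave on $F$.
\item[(ii)] $\ell^*_{RS} = \ell^*$ for every quadratic function $q$ that is quasiconcave on $F$.
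\item[(iii)] $\ell^*_R = \ell^*$ for every $q = \alpha\beta - u^2$, where $\alpha,\beta,u$ are affine and $\alpha,\beta,q$ are nonnegative on $F$.
\item[(iv)] $\cL(K_F) \subseteq \cP(K_F)$.
\item[(v)] $\min\{\nu(K_F),\mu(K_F)\} \leq d+2$.
\end{enumerate}
If $F$ is a polytope, then (v) means that $F$ has at most $d+2$ vertices or at most $d+2$ facets.
\end{proposition}
\begin{proof}
Propositions~\ref{fewfacets} and~\ref{fewrays} show that (v) implies (iv). Lemmas~\ref{duality} and~\ref{quasi} show that (iv) implies (i), the case $\ell^* = -\infty$ being trivial. The functions in (iii) are exactly those whose homogenizations lie in $\cL_3(K_F)$. Thus, (i) implies (iii) by Lemma~\ref{quasi}, and (iii) implies (v) by Lemma~\ref{duality} and Proposition~\ref{necessary}. Clearly, (i) implies (ii).

It remains to show that (ii) fails if (iv) fails. Let $B$ be as in Lemma~\ref{indec}, and choose $(Q,c,\gamma)$ with $B = B_\gamma$. By Lemma~\ref{quasi}, $q$ is quasiconcave on $F$ and $\ell^* \geq \gamma$. Let $\hat B \in \cS^{n+1}$ be the matrix of \eqref{hom}. By Lemma~\ref{duality}, some $Y$ as in \eqref{Yform} satisfies $\langle \hat B,Y \rangle < 0$. The range of $Y$ lies in $E$, because $U$ contains $E^\perp$ and spans $\R^{n+1}$.

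Let $Z$ be the sum of $vv^T$ over the null rays $v$. Then, $Z \succeq 0$ has range $E$, $\langle \hat B,Z \rangle = 0$, and $a^TZb \geq 0$ for all $a,b \in U$. For large $M$, we have $Y + MZ \succeq 0$. Dividing this matrix by its upper left entry gives a feasible solution of the SDP-RLT relaxation with value less than $\gamma$. Hence, $\ell^*_{RS} < \ell^*$.
\end{proof}

For instance, the polygons that satisfy these conditions are the triangles and quadrilaterals. The three-dimensional polytopes are those combinatorially equivalent to a tetrahedron, a square pyramid, a triangular prism, or a triangular bipyramid. The next example has one vertex too many.

\begin{example} \label{octahedron}
Let $F = \{x \in \R^3: s^Tx \leq 1, \ s \in \{-1,1\}^3\}$ and
\[
q(x) = x_1x_2 + x_1x_3 + x_2x_3 - x_1^2 - x_2^2 - x_3^2.
\]
This function is concave and equals $-1$ at all six vertices, so $\ell^* = -1$. Let $X \succeq 0$ have diagonal entries $\frac14$ and off-diagonal entries $-\frac18$. For each $s \in \{-1,1\}^3$, the absolute values of the entries of $Xs$ sum to $0$ or $1$. Hence, $(0,X) \in \cF$, and $\ell^*_R \leq \ell^*_{RS} \leq -\frac98$.
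\end{example}

\subsection{Implications on Concave Quadratic Programs}

As in~\cite[Section 5]{QY}, let $\ell_R(\hat x)$ be the optimal value of (RLT) with $x$ fixed at $\hat x \in F$. On a polytope, this is a piecewise linear convex underestimator of $q$.

\begin{corollary} \label{envelope}
Let $F$ be a $d$-dimensional polytope with at most $d+2$ vertices or at most $d+2$ facets. If $q$ is concave, then $\ell_R(\cdot)$ is the convex envelope of $q$ over $F$.
\end{corollary}
\begin{proof}
Adding a linear function to $q$ preserves concavity and adds the same function to $\ell_R(\cdot)$. By Proposition~\ref{main}, $q$ and $\ell_R(\cdot)$ therefore have the same Fenchel conjugate as functions on $F$. Since $\ell_R(\cdot)$ is closed and convex, it is the convex envelope.
\end{proof}

The quasiconcave functions found in Section~\ref{Sec4} need not be concave. Our last result gives two converses that use only concave functions. Recall that a $d$-dimensional polytope is \emph{simple} if each vertex lies on exactly $d$ facets.

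\begin{proposition} \label{concave}
Let $F$ be a $d$-dimensional polytope with at least $d+3$ vertices and at least $d+3$ facets.
\begin{enumerate}
\item[(i)] On some polytope projectively equivalent to $F$, (RLT) is inexact for a concave quadratic function whose Hessian has rank one.
\item[(ii)] If $F$ is simple, then (RLT) is inexact on $F$ itself for some concave quadratic function.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Proposition~\ref{necessary}, there exists $\alpha\beta - u^2 \in \cL_3(K_F) \setminus \cP(K_F)$, and necessarily $u \neq 0$. Since $\cP(K_F)$ is closed, we may replace $\alpha$ by $\alpha + \epsilon t$ and assume that $\alpha > 0$ on $K_F \setminus \{0\}$. The polytope $F' = \{z \in K_F: \alpha(z) = 1\}$ is projectively equivalent to $F$, and $z \mapsto (\alpha(z),z)$ identifies $K_F$ with $K_{F'}$. For $q = \beta - u^2$ on $F'$, Lemmas~\ref{duality} and~\ref{quasi} give $\ell^*_R < 0 \leq \ell^*$.

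(ii) Suppose otherwise. By Lemma~\ref{duality}, $F$ has the following property, where facet forms are viewed as affine functions on the affine hull:
\begin{enumerate}
\item[(C)] Every concave quadratic function that is nonnegative on the polytope is a nonnegative combination of products of two facet forms.
\end{enumerate}
We show that (C) passes to faces and fails for two types of faces.

\emph{Faces.} Let $P$ have property (C), with $\dim P \geq 2$, and let $A$ be a facet of $P$. Let $u$ be its facet form, scaled so that its maximum over $P$ is $1$, attained at a vertex $z$. Let $\alpha$ be affine, zero at $z$, and positive at the other vertices. Given a strictly concave quadratic function $q_0 \geq 0$ on $A$, choose any quadratic extension $q_1$ and let
\[
q = q_1 + u\,(M\alpha - q_1(z)) + M'u\,(1-u).
\]
Then, $q = q_0$ on $A$ and $q(z) = 0$. For large $M$ and all $M' \geq 0$, $q$ is nonnegative at every vertex. Its Hessian is negative definite on the directions parallel to $A$, so $q$ is concave once $M'$ is large. By (C),
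\begin{equation} \label{far}
q_0 = \sum_k a_kb_k \ \textrm{ on } A, \quad \textrm{where } a_k,b_k \textrm{ are facet forms of } P \textrm{ and } a_k(z) = 0.
\end{equation}
Every nonnegative concave quadratic function on $A$ is a limit of strictly concave ones. Hence, $A$ has property (C), and by induction so does every face of positive dimension.

\emph{Polygons with $k \geq 5$ vertices.} Lift the vertices to the heights $-\|x\|^2$, and refine the subdivision given by the lower convex hull to a triangulation with $k-2$ triangles. Since $2(k-2) > k$, some triangle contains at most one edge of the polygon. There is an affine function $\beta$ such that $q = \beta - \|x\|^2$ is nonnegative on the polygon and vanishes at the vertices of this triangle. In a representation as in (C), each product has a factor that vanishes at two of these vertices, and this factor must define that one edge. Thus, $q$ vanishes on a line, which is impossible.

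\emph{Combinatorial three-dimensional cubes.} Choose $A$ and $z$ as above, and let $r$ be the vertex of $A$ adjacent to $z$. In suitable affine coordinates, the vertices of $A$ are $0$, $e^1$, $e^2$, and $r = (\xi,\eta)$, with $\xi,\eta > 0$. For small $\epsilon > 0$, the function
\[
q_0 = \eta^2x_1 + \xi^2x_2 - (\eta x_1 - \xi x_2)^2 + \epsilon\,(x_1 - x_1^2 + x_2 - x_2^2)
\]
is strictly concave, zero at the first three vertices, and positive at $r$. Some product $a_kb_k$ in \eqref{far} is positive at $r$. The only facet that contains $z$ but not $r$ is disjoint from $A$, so $a_k > 0$ on $A$. Then, $b_k$ vanishes at $0$, $e^1$, and $e^2$, and hence at $r$, a contradiction.

It follows that all two-dimensional faces of $F$ are triangles or quadrilaterals. By a theorem of Wiemeler~\cite{Wiemeler} (see also~\cite[Theorem 2.1]{YM}), a simple polytope with this property is combinatorially equivalent to a product of simplices. Since $F$ has at least $d+3$ facets, the product has at least three factors of positive dimension. Hence, $F$ has a face that is a combinatorial three-dimensional cube, which we have excluded.
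\end{proof}

By Propositions~\ref{main} and~\ref{concave}, (RLT) solves every concave quadratic program on every polytope of a given combinatorial type if and only if that type has at most $d+2$ vertices or at most $d+2$ facets.

\section{Concluding Remarks} \label{Sec6}

We have determined all polyhedra with a vertex on which the RLT relaxation is exact for every quasiconcave quadratic function. The answer depends only on the dimension and on the numbers of rays and facets of the homogenized cone, and the semidefinite constraint does not enlarge this class.

For concave functions, our converse is less complete. We proved it for combinatorial types and for simple polytopes, and for centrally symmetric polytopes it follows from~\cite{AFJS}. We do not know whether \emph{every} polytope with at least $d+3$ vertices and at least $d+3$ facets admits a concave quadratic function with an inexact RLT relaxation. Boundedness would be essential for such a statement: if the recession cone of $F$ has dimension $d$, then every concave quadratic function that is bounded below on $F$ is affine on $F$.

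\end{document}
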